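# Gradient-Based Algorithms for Nonlinear Programming – Optimal Local Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations it takes to double the number of correct digits in the solution of a nonlinear program. Let $d$ be the number of variables minus the number of active constraints, and let $\tau_d>1$ solve $t^d(t-1)=1$. For $d\ge4$ we give an active set algorithm that has R-order $\tau_d$ per gradient evaluation, with or without strict complementarity. We prove that no deterministic gradient-based method has order above $\tau_{d-1}$. One doubling therefore costs $(1+o(1))\,d/\log_2d$ evaluations. Randomized methods pay the same asymptotic cost on almost every small analytic perturbation of any nondegenerate problem. If a deterministic method may instead request arbitrary linear measurements of the objective, including derivatives of every order, one doubling costs $\Theta(d^2/\log d)$ scalar measurements.

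**Key words.** nonlinear programming, local convergence, secant methods, oracle complexity

**AMS subject classifications.** 90C30, 90C53, 90C60, 65K05

## 1. Introduction

This paper concerns the fastest possible local convergence of algorithms for the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in\Omega:=\{x:Ax\le b\}.\tag{1.1}$$

Diffenderfer and Hager [6] study the local quadratic convergence of NPASA, an algorithm for (1.1) built on a gradient-based solver. Their rate counts outer iterations, each of which solves nonlinear subproblems over polyhedra. It does not say how many gradients a quadratic step consumes. We ask how many it must consume, for this or any other algorithm.

The answer depends only on the dimension $d$ of the manifold of active constraints. A method of R-order $t$ per step needs $\ln2/\ln t$ steps to double its number of correct digits. Define $\tau_d,\omega_d>1$ by

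$$\tau_d^{\,d}(\tau_d-1)=1,\qquad \omega_d^{\,d-1}(\omega_d-1)=2.\tag{1.2}$$

The main result, Theorem 6.1, is summarized below.

| One step | Problems and methods | Best order | Steps per doubling |
|---|---|---|---|
| values and gradients | Lipschitz Hessians, deterministic | in $[\tau_d,\tau_{d-1}]$ | $(1+o(1))\,d/\log_2d$ |
| values and gradients | analytic, randomized | in $[\tau_d,\omega_d]$ | $(1+o(1))\,d/\log_2d$ |
| one linear measurement | analytic, deterministic | in $[\tau_d^{1/d},d^{90/d^2}]$ | $\Theta(d^2/\log d)$ |

For $d=100$, the first row says that $20.6$ evaluations per doubling suffice and $20.3$ do not, whatever the value of $n$. For systems of $d$ equations with Lipschitz Jacobian, solved from function values, we show that the best order is exactly $\tau_d$.

Without constraints, the attainable rates are classical. The secant method of Wolfe [18] has order $\tau_d$ when its points remain in general position, and this position can be enforced [4, 10, 14]. Reusing a Jacobian, as in Shamanskii [16], Brent [2] and more recently [7], also gives about $d/\log_2d$ evaluations per doubling. The guarantees for restarted conjugate gradients [5] and the explicit quasi-Newton rates of [15] are asymptotically slower. Our algorithm adapts the stabilized secant method to (1.1), using reduced Hessians in the spirit of [12].

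The lower bounds are the main contribution. In one variable, Brent, Winograd and Wolfe [3] proved that root finding has order at most $2$ per evaluation, and [13] gives an average-case bound. In several variables, [10, 19] study the maximal order of iterations of prescribed forms. Oracle bounds such as [1, 20, 21] let the dimension grow with the number of queries, so they do not limit a method that runs long enough to learn the Hessian. We know of no earlier bound showing that the best order of unrestricted methods tends to $1$ as $d$ grows. We borrow the resisting oracle from [11], and summable perturbations and Gaussian conditioning from information-based complexity [17].

Section 2 defines the methods and recalls an error estimator. Section 3 states the algorithm and Section 4 analyzes it. Section 5 proves three lower bounds, and Section 6 combines the results.

### 1.1. Notation

Vector norms are Euclidean, gradients are columns, and $\nabla h$ is the Jacobian. The letter $c$ and the symbol $O(\cdot)$ denote constants that may depend on the problem, including $n$ and $d$, but not on the iteration. The Lagrangian is $\mathcal L=f+\lambda^{\top}h+\mu^{\top}(Ax-b)$. For a KKT point $(x^*,\lambda^*,\mu^*)$ with active set $\mathcal A$, put

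$$u(x)=\big(h(x),\,(Ax-b)_{\mathcal A}\big)\in\mathbb R^{n-d}.$$

We use the following abbreviations.

- **(LICQ)** $\nabla u(x^*)$ has full row rank.
- **(SOSC)** $\nabla^2_{xx}\mathcal L(x^*,\lambda^*,\mu^*)$ is positive on the nonzero vectors of the critical cone, and hence positive definite on $\ker\nabla u(x^*)$.
- **(SCS)** $\mu_i^*>0$ for all $i\in\mathcal A$.

The class $\mathcal P_d$ consists of problems (1.1) together with a KKT point $x^*$ that has $n-d$ active constraints and satisfies (LICQ) and (SOSC). We require $f$ and $h$ to have Lipschitz second derivatives near $x^*$. Arithmetic is exact.

## 2. Methods, Orders and an Error Estimator

A *first-order method* selects iterates $x_k$ and receives $f,\nabla f,h,\nabla h$ at each of them. The next iterate is an arbitrary function of the starting point and the earlier answers. A *randomized* method is measurable and may also use an independent random seed.

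A *linear method* knows the constraints completely. At step $k$ it chooses a linear functional, receives its value on $f$, and outputs a point $x_k$. Both choices may depend on all answers received so far. We require only that each functional, restricted to entire functions, be continuous under locally uniform convergence in $\mathbb C^n$. Values, directional derivatives of any order, and integrals over compact sets all qualify.

A sequence has *order at least* $t$ if, for each $t'\in(1,t)$, we have $\|x_k-x^*\|\le\exp(-(t')^k)$ for all large $k$. A method has order at least $t$ on a class if this holds, almost surely, for each member of the class and every starting point in $\Omega$ sufficiently near $x^*$.

To identify $\mathcal A$ we apply the technique of [8] to the estimator $E_0$ of [6]. For $x\in\Omega$, define $E(x)\ge0$ by the convex quadratic program

$$E(x)^2=\min_{\lambda,\ \mu\ge0}\ \|\nabla_x\mathcal L(x,\lambda,\mu)\|^2+\|h(x)\|^2+\mu^{\top}(b-Ax).\tag{2.1}$$

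**Lemma 2.1.** *For a member of $\mathcal P_d$, we have $E(x)\to0$ as $x\to x^*$ in $\Omega$. For $x\in\Omega$ near $x^*$,*

$$\|x-x^*\|\le cE(x)\qquad\text{and}\qquad\mathcal A=\{i:(b-Ax)_i\le E(x)^{1/2}\}.$$

*Proof.* Inserting $(\lambda^*,\mu^*)$ in (2.1) shows that $E(x)\to0$. The minimizing $\mu_i$ with $i\notin\mathcal A$ then tend to zero. By (LICQ), the minimizing multipliers tend to $(\lambda^*,\mu^*)$.

The error bound of Hager and Gowda [9] states that, under (SOSC) and near $(x^*,\lambda^*,\mu^*)$,

$$\|x-x^*\|\le c\big(\|\nabla_x\mathcal L\|+\|h(x)\|+\|\min\{b-Ax,\mu\}\|\big).$$

Since $\min\{s,t\}^2\le st$ for $s,t\ge0$, the right side is $O(E(x))$. Thus active slacks are $O(E(x))$, while the others are bounded away from zero. ∎

## 3. RS: A Reduced Secant Algorithm for Nonlinear Programs

The algorithm works in coordinates $(z,u)$, where $z\in\mathbb R^d$ is tangential and $u$ is the constraint value. It takes a Newton step in $u$ and a secant step in $z$. Each iterate is displaced along a coordinate axis by slightly more than its error, which keeps the secant directions independent. We write $e_k$ for the coordinate vectors of $\mathbb R^d$, indexed modulo $d$.

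**Algorithm 3.1 (RS).** Input: $\tilde x\in\Omega$. Stop if $E(\tilde x)=0$.

1. *Identification.* Determine $\mathcal A$, $u$ and $d$ from Lemma 2.1. Let the columns of $Z$ be an orthonormal basis of $\ker\nabla u(\tilde x)$, and put $\Psi(x)=(Z^{\top}x,u(x))$. With $\tau=\tau_d$, set $\varepsilon_k=\varepsilon^{\tau^k+1}$, where $\varepsilon$ is chosen so that $\varepsilon_d^2=E(\tilde x)$.

2. *Initialization.* For $0\le j\le d$, set $x_j=\tilde x+\nabla\Psi(\tilde x)^{-1}(\varepsilon_je_j,-u(\tilde x))$.

3. *Evaluation.* At each iterate, compute
$$(z_j,u_j)=\Psi(x_j),\qquad (p_j,q_j)=\nabla\Psi(x_j)^{-\top}\nabla f(x_j),\qquad p_j\in\mathbb R^d.$$

4. *Secant step.* For $k\ge d$, let $S$ have columns $(z_j-z_k)/\varepsilon_j$ for $k-d\le j<k$. Form $U,P,Q$ in the same way from $u_j,p_j,q_j$. Set
$$B_k=(QS^{-1})^{\top},\qquad H_k=(P-B_kU)S^{-1},$$
$$x_{k+1}=x_k+\nabla\Psi(x_k)^{-1}\big(-H_k^{-1}p_k+\varepsilon_{k+1}e_{k+1},\,-u_k\big).$$

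Each iteration uses one evaluation. The matrix $B_k$ corrects the secant equations for the infeasibility of the iterates. Symmetry of the Hessian lets us recover it from tangential steps, so the order will not depend on $n$.

## 4. Convergence Analysis for RS

**Theorem 4.1.** *Consider a member of $\mathcal P_d$ with $d\ge4$. For $\tilde x\in\Omega$ sufficiently near $x^*$, either $\tilde x=x^*$, or RS is well defined with $\varepsilon<1$, its iterates lie in $\Omega$, and*

$$\|x_k-x^*\|\le c\,\varepsilon^{\tau_d^k+1}\qquad\text{for all }k\ge0.$$

*Proof.* By Lemma 2.1, the active set is correct, $\|\tilde x-x^*\|\le c\varepsilon_d^2$, and $\varepsilon\to0$ as $\tilde x\to x^*$. By (LICQ), $\Psi$ is a diffeomorphism near $x^*$, and $F=f\circ\Psi^{-1}$ has a Lipschitz Hessian. These neighborhoods and all constants below are uniform in $\tilde x$.

Write $\Psi(x^*)=(z^*,0)$, and at this point put $H=\nabla^2_{zz}F$, $B=\nabla^2_{zu}F$ and $q^*=\nabla_uF$. There $\nabla_zF=0$, and $H$ is uniformly positive definite by (SOSC). Since $(p_j,q_j)=\nabla F(z_j,u_j)$, with $y_j=z_j-z^*$ we have

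$$p_j=Hy_j+Bu_j+O(\|y_j\|^2+\|u_j\|^2),\qquad q_j=q^*+B^{\top}y_j+O(\|y_j\|^2+\|u_j\|).\tag{4.1}$$

Put $\kappa_j=\varepsilon_{j-1}^2/\varepsilon_j=\varepsilon^{(2-\tau)\tau^{j-1}+1}$. This sequence decreases, and $\varepsilon_j\le\kappa_j\le\varepsilon$. For $d\ge4$ we have $\tau<4/3$. Together with (1.2), this gives

$$\varepsilon_k\varepsilon_{k-d}=\varepsilon\,\varepsilon_{k+1},\qquad \varepsilon_{k-1}^2\le\varepsilon\,\varepsilon_{k+1},\qquad \kappa_j^2\le\varepsilon_j.\tag{4.2}$$

By Taylor's theorem, there is $c_0$ such that, for $x$ near $x^*$ and small $s$,

$$\|(v,u(x))\|\le5s\quad\Longrightarrow\quad\big\|u\big(x+\nabla\Psi(x)^{-1}(v,-u(x))\big)\big\|\le c_0s^2.\tag{4.3}$$

We show by induction that, for small $\varepsilon$,

$$\|y_j-\varepsilon_je_j\|\le\frac{\varepsilon_j}{4\sqrt d},\qquad\|u_j\|\le c_0\varepsilon_{j-1}^2.\tag{4.4}$$

These bounds imply $\|y_j\|\le2\varepsilon_j$ and $\|u_j\|\le\varepsilon_j$. They hold for $j\le d$ by (4.3) and the bound on $\tilde x-x^*$.

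Assume (4.4) for $j\le k$, where $k\ge d$. For $j<k$ we have $\varepsilon_k/\varepsilon_j\le\varepsilon^{\tau-1}$. Hence $S$ is within $1/2$ of a permutation matrix, and $\|S^{-1}\|\le2$. From (4.1) and (4.4),

$$U=O(\kappa_{k-d}),\qquad Q=B^{\top}S+O(\kappa_{k-d}),\qquad P=HS+BU+O(\varepsilon_{k-d}).$$

It follows that $B_k-B=O(\kappa_{k-d})$ and

$$H_k-H=O(\varepsilon_{k-d}+\kappa_{k-d}^2)=O(\varepsilon_{k-d}).$$

In particular, $H_k^{-1}$ exists and is bounded. Using (4.1) and (4.2),

$$y_{k+1}-\varepsilon_{k+1}e_{k+1}=H_k^{-1}(H_ky_k-p_k)=O(\varepsilon_{k-d}\varepsilon_k+\varepsilon_{k-1}^2)=O(\varepsilon\,\varepsilon_{k+1}).$$

This proves the first bound in (4.4) for $k+1$. The second follows from (4.3) with $s=\varepsilon_k$.

The rate follows from (4.4). Every step solves the active affine constraints exactly, and the other inequalities are strict near $x^*$. Thus $x_k\in\Omega$. ∎

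## 5. Lower Bounds on Local Convergence

We show that hard problems lie arbitrarily close to every nondegenerate problem. Fix a member of $\mathcal P_d$ that satisfies (SCS), with $d\ge2$, and translate its minimizer to the origin. We replace $f$ by $f+g$. The method may know $f$ and the constraints, so that only $g$ is unknown. Any starting point is fixed in advance throughout this section.

Let the columns of $Z$ be an orthonormal basis of $\ker\nabla u(0)$. Near the origin, $\{u=0\}$ is parametrized by a map $X$ with $Z^{\top}X(z)=z$. Put $F_g=(f+g)\circ X$.

**Lemma 5.1.** *There are a closed ball $D\subset\mathbb R^d$ about $0$ of radius at most $1$, and numbers $0<m\le M$, such that the following holds whenever $g$ has sufficiently small $C^2$ norm on the unit ball. We have $mI\preceq\nabla^2F_g\preceq MI$ on $D$, and $F_g$ has an interior minimizer $z^*(g)$. The point $x^*(g)=X(z^*(g))$ is a KKT point of the perturbed problem with active set $\mathcal A$, and it satisfies (LICQ), (SOSC) and (SCS).*

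*Proof.* We have $\nabla F_0(0)=0$ and $\nabla^2F_0(0)=Z^{\top}\nabla^2_{xx}\mathcal L\,Z\succ0$. The Hessian bounds follow by continuity, and they give $\|z^*(g)\|\le\|\nabla F_g(0)\|/m$. By (LICQ), the multipliers at $x^*(g)$ are close to the original ones. The three conditions therefore persist. ∎

We call such $g$ *admissible*. If $g(x)=\varphi(Z^{\top}x)$, then $F_g=F_0+\varphi$. With $z_k=Z^{\top}x_k$ we have

$$\|x_k-x^*(g)\|\ge\|z_k-z^*(g)\|,$$

so it suffices to work in $\mathbb R^d$. If $F$ and $F+\varphi$ are functions as in the lemma, with minimizers $w$ and $w'$, then

$$w'-w=-\bar H^{-1}\nabla\varphi(w),\qquad mI\preceq\bar H\preceq MI,\tag{5.1}$$

where $\bar H$ is the average of $\nabla^2(F+\varphi)$ over the segment $[w,w']$.

### 5.1. Lower Bound for Lipschitz Hessians

Instead of the distance from the minimizer to the last iterate, we control its distance to a hyperplane through the last $d$ iterates. Two consecutive hyperplanes share $d-1$ iterates. The product of their equations vanishes to second order at those points, so those evaluations cannot detect it.

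**Theorem 5.2.** *For every deterministic first-order method, there is an admissible $g$ of arbitrarily small $C^3$ norm such that*

$$\|x_k-x^*(g)\|\ge\exp(-c\,\tau_{d-1}^k)\qquad\text{for all }k\ge1.$$

*Proof.* For small $\delta>0$, put $\delta_j=\delta$ for $j\le0$ and

$$\delta_{k+1}=2^{-k}\delta\,\delta_k\,\delta_{k-d+1}\qquad(k\ge0).\tag{5.2}$$

For $k\ge1$, let $\ell_k$ be an affine function with unit gradient that vanishes at $z_j$ for $\max\{1,k-d+1\}\le j\le k$.

We construct $F^k=F_0+\varphi_1+\dots+\varphi_k$, with minimizer $w_k$, and answer the $k$th query using the corresponding objective. Each $\varphi_k$ will vanish together with its gradient at $z_1,\dots,z_{k-1}$, and we will have

$$\|\varphi_k\|_{C^3}\le c\,2^{-k}\delta,\qquad|\ell_k(w_k)|\ge\delta_k,\qquad\|w_k-w_{k-1}\|\le c\,\delta_k,\tag{5.3}$$

with $c$ independent of $\delta$. Since $\delta_{j+1}\le\delta^2\delta_j$, for small $\delta$ these bounds imply

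$$\|w_k-z_j\|\ge\delta_j/2\qquad(1\le j\le k).\tag{5.4}$$

Suppose that $k\ge0$ queries have been answered. They determine $z_{k+1}$, and hence $\ell_{k+1}$. If $|\ell_{k+1}(w_k)|\ge\delta_{k+1}$, take $\varphi_{k+1}=0$.

Otherwise, put $\rho=\delta_{k-d+1}/2$. Let $R=\ell_k$ if $k\ge1$ and $|\ell_k(w_k)|<\rho$, and let $R\equiv\rho$ in all other cases. Then $|R(w_k)|\ge\delta_k/2$. Fix a smooth $\chi$ that is supported in the open unit ball and equals $1$ near $0$. Set

$$\varphi_{k+1}(z)=a\,\ell_{k+1}(z)R(z)\,\chi\Big(\frac{z-w_k}{\rho}\Big),\qquad a=\frac{3M\delta_{k+1}}{R(w_k)}.\tag{5.5}$$

By (5.4), the points $z_j$ with $j\le k-d+1$ lie outside the support. The remaining points $z_j$ with $j\le k$ are common zeros of $\ell_k$ and $\ell_{k+1}$. They are double zeros of $\varphi_{k+1}$ if $R=\ell_k$, and they lie outside its support if $R\equiv\rho$. Thus the earlier answers are preserved.

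By (5.2), $|a|\le12M2^{-k}\delta\rho$. On the support, $|\ell_{k+1}|$ and $|R|$ are at most $2\rho$. Hence $\|\varphi_{k+1}\|_{C^3}\le c|a|/\rho$, which is the first bound in (5.3).

With $\nu=\nabla\ell_{k+1}$,

$$\nabla\varphi_{k+1}(w_k)=3M\delta_{k+1}\nu+v,\qquad\|v\|\le|a|\delta_{k+1}\le m\delta_{k+1}.$$

By (5.1), the minimizer moves by at most $c\delta_{k+1}$. Since $\nu^{\top}\bar H^{-1}\nu\ge1/M$, it moves by at least $2\delta_{k+1}$ in the direction $-\nu$. This proves the other two bounds in (5.3).

The series $g(x)=\sum_k\varphi_k(Z^{\top}x)$ converges in $C^3$ and reproduces every answer. By (5.4), $\|z_k-z^*(g)\|\ge\delta_k/2$.

Finally, put $a_k=\ln(1/\delta_k)+C(k+d+1)$. For large $C$, (5.2) gives $a_{k+1}\le a_k+a_{k-d+1}$. Therefore $a_k=O(\tau_{d-1}^k)$. ∎

### 5.2. Lower Bound for Almost Every Analytic Perturbation

The function in Theorem 5.2 depends on the method and has limited smoothness. We now give one random entire function that is hard for every method. The cutoff $\chi$ is replaced by a product of older hyperplanes, and the adversary is replaced by the following estimate.

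Call $\ell(z)=\nu^{\top}z+\beta$ *normalized* if $\|\nu\|^2+\beta^2=1$.

**Lemma 5.3.** *Let $\ell$ be normalized, and let $F,R\in C^2(D)$ with $|R|\le1$ and $\|\nabla R\|\le1$. Let $0<\gamma\le m/(8M)$. Let $I$ be the set of $\xi\in\mathbb R$ for which $F+\xi\ell R$ satisfies the Hessian bounds of Lemma 5.1 and has an interior minimizer $z$ with $|\ell(z)|<\gamma|R(z)|$. Then $\operatorname{diam}I\le64M^2\gamma/m$.*

*Proof.* Take $\xi,\xi'\in I$ with minimizers $z,z'$, labelled so that $r:=|R(z)|\ge|R(z')|$. Note that $r>0$. Put $t=|\xi-\xi'|$, $s=\|z-z'\|$ and

$$v=\nabla(\ell R)(z)=R(z)\nu+\ell(z)\nabla R(z).$$

Since $|\ell(z)|\le1/8$ and $\|z\|\le1$, we have $1\le\|\nu\|+|\beta|\le2\|\nu\|+1/8$. Hence $\|v\|\ge r/4$.

The gradient of $F+\xi'\ell R$ is $(\xi'-\xi)v$ at $z$ and zero at $z'$. The upper Hessian bound gives $tr\le4Ms$. The lower bound gives

$$ms^2\le t\,|v^{\top}(z-z')|\le t(2\gamma r^2+\gamma rs)\le2t\gamma r^2+\tfrac12ms^2.$$

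Substituting $s\ge tr/(4M)$ yields $t\le64M^2\gamma/m$. ∎

**Theorem 5.4.** *Let $\sigma>0$, and let*

$$g(x)=\sigma\sum_{\alpha\in\mathbb N^n}\xi_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}\tag{5.6}$$

*with independent standard normal $\xi_\alpha$. Fix a randomized first-order method. Almost surely on the event that $g$ is admissible, for every $t>\omega_d$ there is a finite random $C$ such that*

$$\|x_k-x^*(g)\|\ge\exp(-Ct^k)\qquad\text{for all }k\ge1.$$

The function (5.6) is almost surely entire, and it is admissible with probability tending to $1$ as $\sigma\to0$.

*Proof.* For $j\ge1$, choose measurably a normalized $\ell_j$ that vanishes at $z_i$ for $\max\{1,j-d+1\}\le i\le j$. Put $\ell_j\equiv1$ for $j\le0$, and define

$$R_k=e^{-c_1(k+1)^2}\,\ell_k\prod_{i\ge1}\ell_{k+1-id}\,\ell_{k-id},\qquad\psi_k(x)=(\ell_{k+1}R_k)(Z^{\top}x).$$

Both functions are determined by the seed and the first $k$ answers.

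Each $z_j$ with $j\le k$ is a zero of some $\ell_{k+1-id}$ with $i\ge0$, and also of some $\ell_{k-id}$ with $i\ge0$. Thus $\psi_k$ and $\nabla\psi_k$ vanish at $x_1,\dots,x_k$.

There are at most $2k+1$ nonconstant factors. By (A.2), we can choose $c_1$ so that $|R_k|\le1$ and $\|\nabla R_k\|\le1$ on $D$, and so that $\|\psi_k\|\le\sigma$ in the Fock norm of Appendix A.

We use the standard conditioning property of Gaussian measures [17, Chapter 6]. Given finitely many adaptively chosen linear observations, $g$ is again Gaussian. Its Cameron–Martin space is the subspace of the original one annihilated by those observations. For (5.6), the original space is the Fock space with norm $\|\cdot\|/\sigma$.

Given the seed and the first $k$ answers, we may therefore write $g=g'+\xi\psi_k$. Here $\xi$ is normal, independent of $g'$, and has variance $\sigma^2/\|\psi_k\|^2\ge1$. Apply Lemma 5.3 with $F=F_{g'}$, and write $z^*=z^*(g)$. For small $\gamma$,

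$$\Pr\big(g\text{ is admissible and }|\ell_{k+1}(z^*)|<\gamma2^{-k}|R_k(z^*)|\big)\le c\,\gamma2^{-k}.$$

Sum over $k$ and let $\gamma\to0$. Almost surely on the admissible event, some $\gamma>0$ satisfies $|\ell_{k+1}(z^*)|\ge\gamma2^{-k}|R_k(z^*)|$ for all $k\ge0$.

Put $a_k=\max\{0,-\ln|\ell_k(z^*)|\}$, so that $a_k=0$ for $k\le0$. For a finite random $K$,

$$a_{k+1}\le a_k+\sum_{i\ge1}(a_{k+1-id}+a_{k-id})+K(k+1)^2.\tag{5.7}$$

If $a_j\le Ct^j$ for $j\le k$, the right side is at most $\theta Ct^{k+1}+K(k+1)^2$, where

$$\theta=\frac1t+\frac{1+1/t}{t^d-1}.$$

The inequality $\theta<1$ is equivalent to $t^{d-1}(t-1)>2$, that is, to $t>\omega_d$. For large $C$, induction now gives $a_k\le Ct^k$ for all $k$. Finally, $\|z_k-z^*\|\ge|\ell_k(z^*)|\ge e^{-a_k}$. ∎

### 5.3. Lower Bound for Arbitrary Linear Measurements

A general measurement is not attached to a point, so it cannot be avoided by placing zeros. Instead we count how many Taylor coefficients at the minimizer are known accurately, and we move the minimizer so as to keep this count small.

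Let $\mathcal F$ be the Fock space on $\mathbb R^d$ from Appendix A. Define the $r$-jet

$$J^r_z\varphi=\big(\partial^\alpha\varphi(z)/\alpha!\big)_{|\alpha|\le r}.$$

For $r\ge2$, the symbol $K_r$ denotes a sufficiently large number of the form $\exp(cr^2)$, where $c$ may change between occurrences. Throughout, $V$ is a closed subspace of $\mathcal F$. We assume $d\ge60$ and put

$$s=\lfloor d/4\rfloor,\qquad N=\lfloor d^2/20\rfloor.$$

For a bounded linear map $T$ from $V$ to a Euclidean space $Y$, define the *defect* $\operatorname{def}_\eta T$ as $\dim Y$ minus the number of singular values that are at least $\eta$. The minimax principle gives three facts.

- The defect is the largest dimension of a subspace of $Y$ on which $\|T^*y\|<\eta\|y\|$ for $y\ne0$.
- Imposing one linear condition on $V$ raises the defect by at most one.
- If $\|T'-T\|\le\eta$, then $\operatorname{def}_\eta T'\le\operatorname{def}_{2\eta}T$.

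Write $\sigma_p(w)$ for the $p$th largest singular value of the map $\varphi\mapsto\nabla\varphi(w)$ on $V$. It measures how far the minimizer can be moved in $p$ independent directions.

**Lemma 5.5.** *Let $F-F_0$ be sufficiently small in $\mathcal F$, and let $w$ minimize $F$. Suppose that $\sigma_p(w)\ge\delta$, where $0<\delta\le1$, and that $\rho/\delta>0$ is sufficiently small. Then there are $\varphi_1,\dots,\varphi_p\in V$ with $\|\varphi_i\|\le c\rho/\delta$ such that, if $w_i$ minimizes $F+\varphi_i$, the matrix with columns $w_i-w$ has all its singular values in $[\rho,c\rho]$.*

*Proof.* Choose orthonormal $v_1,\dots,v_p$ and $\varphi_i\in V$ with $\nabla\varphi_i(w)=2M\rho v_i$ and $\|\varphi_i\|\le2M\rho/\delta$. By (5.1), (A.1) and the Lipschitz continuity of $\nabla^2F$,

$$w_i-w=-2M\rho\,\nabla^2F(w)^{-1}v_i+O(\rho^2/\delta).$$

The matrix of leading terms has singular values in $[2\rho,2M\rho/m]$. ∎

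The next lemma shows that one of these moves restores the directions lost to a measurement, provided that enough of the Hessian is still unknown.

**Lemma 5.6.** *Suppose that $\operatorname{def}_\eta(J^2_w|_V)\le2N$. Let $y_1,\dots,y_{s-1}\in D$ lie within $c\rho$ of $w$. Suppose that the matrix with columns $y_i-y_1$, $i\ge2$, has least singular value at least $\rho$. If $\rho/\eta$ is sufficiently small, then $\sigma_s(y_i)\ge\eta\rho/c$ for some $i$.*

*Proof.* Let $S$ be the span of the differences $y_i-y_1$, and put $q=\dim S=s-2$. Consider the $2$-jets with zero value, zero gradient, and a Hessian that vanishes on $S^\perp\times S^\perp$. They form a space of dimension $qd-q(q-1)/2$.

By the defect bound, there is a subspace $V'\subset V$ of dimension at least $qd-q(q-1)/2-2N$ whose members have such jets at $w$ and satisfy $\|J^2_w\varphi\|\ge\eta\|\varphi\|$.

Put $\beta=\max_i\sigma_s(y_i)$. On a subspace of $V$ of codimension at most $(s-1)^2$, we have $\|\nabla\varphi(y_i)\|\le\beta\|\varphi\|$ for all $i$. For $d\ge60$,

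$$qd-\frac{q(q-1)}2-(s-1)^2\ge\frac{5d^2}{32}-3d>2N.$$

The two subspaces therefore share a unit vector $\varphi$.

Let $G=\nabla^2\varphi(w)$. Taylor's theorem gives $\|G(y_i-y_1)\|\le2\beta+c\rho^2$. Since $G$ is symmetric and vanishes on $S^\perp\times S^\perp$, we have $\|G\|\le2\|G|_S\|$. Hence

$$\eta\le c\|G\|\le c(\beta/\rho+\rho),$$

and the claim follows. ∎

The last lemma keeps the Hessian unknown. Knowledge of jets at three nearby points amounts to knowledge of a longer jet at one point, so one of the three receives at most a third of it.

**Lemma 5.7.** *Let $r\ge2$ and $0<\eta\le1$, and suppose that $\operatorname{def}_\eta(J^{5r}_w|_V)\le3p$. Let $y_1,y_2,y_3\in D$ lie within $c\rho$ of $w$, at mutual distances at least $\rho$. If $K_r\rho\le\eta$, then for some $i$,*

$$\operatorname{def}_{\eta'}(J^r_{y_i}|_V)\le p,\qquad\text{where }\eta'=\eta\rho^{3r+2}/K_r.$$

*Proof.* Let $T=(J^r_{y_1},J^r_{y_2},J^r_{y_3})$. Lemma A.1(iii) gives a linear map $t\mapsto P_t$ with $TP_t=t$ and $\|P_t\|\le K_r\rho^{-3r-2}\|t\|$.

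By the defect bound, for $t$ in a subspace of codimension at most $3p$ there is $\varphi_t\in V$, linear in $t$, with

$$J^{5r}_w\varphi_t=J^{5r}_wP_t,\qquad\|\varphi_t\|\le K_r\rho^{-3r-2}\|t\|/\eta.$$

Applying Lemma A.1(ii) to $\varphi_t-P_t$ gives

$$\|T\varphi_t-t\|\le K_r\rho^{4r+1}\rho^{-3r-2}\|t\|/\eta\le\|t\|/2.$$

Thus $t\mapsto\varphi_t$ is injective and $\|T\varphi_t\|\ge2\eta'\|\varphi_t\|$. Hence $\operatorname{def}_{2\eta'}(T|_V)\le3p$.

For each $i$, take a largest subspace on which $\|(J^r_{y_i}|_V)^*y\|<\eta'\|y\|$ for $y\neq0$. On the product of the three subspaces, $\|(T|_V)^*y\|<\sqrt3\,\eta'\|y\|$. The three defects therefore sum to at most $3p$. ∎

**Theorem 5.8.** *Let $d\ge60$. For every deterministic linear method, there is an admissible entire function $g$ of arbitrarily small Fock norm such that*

$$\|x_k-x^*(g)\|\ge\exp\big(-c\,d^{\,90k/d^2}\big)\qquad\text{for all }k\ge1.$$

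*Proof.* We maintain a function $F$, its minimizer $w$, and the space $V$ of all $\varphi\in\mathcal F$ for which every measurement made so far annihilates $\varphi(Z^{\top}\cdot)$. A *move* adds an element of $V$ to $F$, and so preserves the earlier answers.

*Level* $j\ge0$ refers to jets of order $r_j=2\cdot5^j$. We also maintain a number $\delta$ and a threshold $\eta_j$ for each level. Initially $F=F_0$, $V=\mathcal F$, $\eta_j=1/K_{r_j}$, and $\delta=\delta_0$ is small.

*Construction.* Cycle $i=1,2,\dots$ has two parts.

1. Treat each level $j$ with $2^j\mid i$, in decreasing order of $j$, as follows. Apply Lemma 5.5 with $p=2$ and $\rho=\delta^2$. Move to the point among $w,w_1,w_2$ selected by Lemma 5.7 with $r=r_j$ and $\eta=\eta_{j+1}$. Set $\eta_j\leftarrow\delta^{10r_j}$, and then $\delta\leftarrow\eta_j^2$.

2. Repeat the following $N$ times. Answer the next measurement using the current objective, update $V$, and observe the output $x_k$. Apply Lemma 5.5 with $p=s-1$ and $\rho=\delta\eta_0$. From $w,w_1,\dots,w_{s-1}$, discard a point nearest to $z_k$. Move to the remaining point selected by Lemma 5.6 with $\eta=\eta_0$. Set $\delta\leftarrow\delta\eta_0^3$.

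*Size of the moves.* The values of $\delta$, $\rho$ and $\eta_j$ do not depend on the method. We always have $\rho/\delta\le\delta_0$, and each update multiplies $\delta$ by at most $\delta_0$. For small $\delta_0$ this gives three facts.

- **(a)** After any update, the total length of all later moves is at most the current $\delta$.
- **(b)** The norms of all the perturbations sum to at most $c\delta_0$.
- **(c)** When level $j$ is treated, $\delta\le\eta_{j+1}$, and $\delta K_{r_j}\le1$ for each constant $K_{r_j}$ that occurs.

To see (c), note that $\ln(1/\delta)$ at least doubles in each cycle. Level $j$ is treated only when $i\ge2^j$, so then $\ln(1/\delta)\ge2^{2^j-1}\ln(1/\delta_0)$. In contrast, $\ln K_{r_{j+1}}\le c\,25^j$. If $\eta_{j+1}$ has already been reset, then $\delta\le\eta_{j+1}^2$.

*Invariants.* Let $n_j$ be the number of measurements since level $j$ was last treated, or since the start if it has never been treated. We claim that initially and after every update,

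$$\sigma_s(w)\ge\delta,\qquad\operatorname{def}_{\eta_j}(J^{r_j}_w|_V)\le2^jN+n_j\quad(j\ge0).\tag{5.8}$$

Initially $\sigma_s(w)\ge1$, because $\mathcal F$ contains the linear functions. For a level that has never been treated, Lemma A.1(i) bounds the defect by $n_j$ at every point of $D$.

When level $j$ is treated, the schedule gives $n_{j+1}\le2^jN$. The defect at level $j+1$ is then at most $3\cdot2^jN$. By (c), Lemma 5.7 applies. It gives defect at most $2^jN$ at a threshold

$$\eta'\ge\delta^{6r_j+6}\ge2\delta^{10r_j}=2\eta_j,$$

where $\eta_j$ is the new value. By (a) and Lemma A.1(i), all later moves together change $J^{r_j}_w$ by at most $K_{r_j}\eta_j^2\le\eta_j$. Each later measurement raises the defect by at most one. The second part of (5.8) therefore holds at all times until level $j$ is treated again.

A move in part 1 reduces $\sigma_s(w)$ by at most $c\delta^2$, so the first part of (5.8) holds after its update. In part 2, the measurement leaves $\sigma_{s-1}(w)\ge\delta$, and the defect at level $0$ is at most $2N$. Lemmas 5.5 and 5.6 then apply. At the new point they give $\sigma_s\ge\delta\eta_0^2/c\ge\delta\eta_0^3$. This proves (5.8) and shows that the construction is well defined.

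*The error.* By (b), the perturbations converge in $\mathcal F$. They define an admissible $g$, which reproduces every answer by continuity of the functionals.

In part 2, the candidate points are at least $\rho$ apart. The selected point is therefore at least $\rho/2$ from $z_k$. By (a),

$$\|z_k-z^*(g)\|\ge\rho/2-\rho\eta_0^2\ge\rho\eta_0^2,$$

and the right side is the updated $\delta$.

It remains to bound $\ln(1/\delta)$. Treating level $j$ multiplies it by $40\cdot5^j$. Part 2 multiplies it by $1+3N/2\le2N$. After $I$ cycles, the total factor is at most

$$(2N)^I\prod_{j\ge0}(40\cdot5^j)^{I/2^j}=(80000N)^I\le d^{\,4.1I}.$$

Measurement $k$ belongs to cycle $\lceil k/N\rceil\le21k/d^2+1$. The theorem follows. ∎

## 6. Optimal Local Convergence

**Theorem 6.1 (Optimal Local Convergence Theorem).**

1. *For $d\ge4$, the supremum of the orders of deterministic first-order methods on $\mathcal P_d$ lies in $[\tau_d,\tau_{d-1}]$.*
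2. *For $d\ge4$, the supremum for randomized first-order methods on the analytic members of $\mathcal P_d$ lies in $[\tau_d,\omega_d]$.*
3. *For $d\ge60$, the supremum for deterministic linear methods, on $\mathcal P_d$ or on its analytic members, lies in $[\tau_d^{1/d},d^{90/d^2}]$.*

*As $d\to\infty$, the optimal number of steps per doubling is $(1+o(1))\,d/\log_2d$ in the first two cases and $\Theta(d^2/\log d)$ in the third.*

*Proof.* Theorem 4.1 attains $\tau_d$. A linear method can identify the active set with $n$ measurements. It can then parametrize the active manifold and apply RS to the resulting unconstrained problem. Each iteration uses $d$ directional derivatives, which gives order $\tau_d^{1/d}$.

For the upper limits, apply Section 5 to an analytic base problem. One issue remains: the neighborhood in which a method converges quickly may depend on $g$. Let $\Sigma$ be a countable dense subset of $\Omega$. For almost every admissible $g$, Theorem 5.4 holds for all starting points in $\Sigma$. This proves statement 2.

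For statements 1 and 3, suppose that a method has order above the stated limit $t_0$. Choose $t$ strictly between the two. We build a new method of the same kind that needs no starting point.

The new method enumerates the pairs $(\tilde x,K)\in\Sigma\times\mathbb N$ and runs the given method from each $\tilde x$ in turn. At every perfect square $k\ge K$, it abandons the current pair unless

$$z_k\in D\qquad\text{and}\qquad\|\nabla F_g(z_k)\|\le\exp(-t^k).$$

For this test it takes $X(z_k)$ as an iterate, at the cost of one evaluation or $d$ measurements.

For each admissible $g$ in the class, some pair passes every test. The new method therefore eventually stays with one pair. For infinitely many $k$, it then has error at most $c\exp(-t^k)$ after $k+O(\sqrt k)$ steps. Since $t>t_0$, this contradicts Theorem 5.2 or Theorem 5.8.

Finally, substitute $t=e^{y/d}$ in the equations for $\tau_d$, $\tau_{d-1}$ and $\omega_d$. This gives $ye^y=(1+o(1))\beta d$ with $\beta\in\{1,2\}$. Each of the three logarithms is therefore $(\ln d-\ln\ln d+O(1))/d$, which gives the stated costs. ∎

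We can now answer the question raised in the introduction.

**Corollary 6.2.** *In the setting of Theorem 5.4, the following holds almost surely for admissible $g$. If a subsequence $x_{k_i}$ converges Q-quadratically to $x^*(g)$, then*

$$\liminf_{i\to\infty}\frac{k_i}{i}\ge\frac{\ln2}{\ln\omega_d}=(1+o(1))\frac{d}{\log_2d}.$$

*Proof.* Quadratic convergence gives $\ln(1/\|x_{k_i}-x^*(g)\|)\ge2^i/c$ for large $i$. By Theorem 5.4, $2^i=O(t^{k_i})$ for every $t>\omega_d$. ∎

This bounds the average cost of an outer iteration in any quadratically convergent, gradient-based implementation of NPASA, however its subproblems are solved.

The gap between $\tau_d$ and $\tau_{d-1}$ arises because a perturbation of a gradient must itself be a gradient. For general equations the gap closes.

**Corollary 6.3.** *Let $d\ge1$. Consider systems $G(z)=0$ in $\mathbb R^d$ whose Jacobian is Lipschitz and nonsingular near the root. The best order of a deterministic method that uses one value of $G$ per step is exactly $\tau_d$.*

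*Proof.* Run RS without constraints, taking $p=G$ and $E=\|G\|$. The proof of Theorem 4.1 then uses only the invertibility of $H$. The restriction $d\ge4$ entered only through the $u_j$, which are now absent.

For the converse, start from $G(z)=z$ and follow the proof of Theorem 5.2, with $\delta_{k-d}$ in place of $\delta_{k-d+1}$ in both (5.2) and $\rho$. Replace (5.5) by the vector field

$$\frac{3\delta_{k+1}}{R(w_k)}\,R(z)\,\chi\Big(\frac{z-w_k}{\rho}\Big)\nabla\ell_{k+1}.$$

It vanishes at $z_1,\dots,z_k$ and has $C^2$ norm at most $c2^{-k}\delta$. For small $\delta$, the inverse of each averaged Jacobian is within $1/3$ of the identity. The root therefore moves by at most $4\delta_{k+1}$, and by at least $2\delta_{k+1}$ along $-\nabla\ell_{k+1}$.

Thus (5.4) holds, now with $\ln(1/\delta_k)=O(\tau_d^k)$. The restart argument from Theorem 6.1, with $G$ in place of $\nabla F_g$, completes the proof. ∎

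## 7. Conclusion

The local cost of a nonlinear program is governed by the dimension of its active manifold. A reduced secant method is optimal among deterministic gradient-based methods to within one dimension. Neither analyticity nor randomization changes the leading term of its cost, and arbitrary linear information can save at most a constant factor in the number of scalar measurements.

These results are asymptotic in the accuracy. They do not apply to subclasses, such as those with a known sparsity pattern, that exclude our perturbations. We have not located the exact order within $[\tau_d,\tau_{d-1}]$. The sharp constant for linear methods, and the extension of Theorem 5.8 to randomized methods, also remain open.

## Appendix A. Fock Space Definitions and Estimates

The Fock space $\mathcal F$ consists of the real power series $\varphi=\sum a_\alpha z^\alpha$ with

$$\|\varphi\|^2=\sum\alpha!\,a_\alpha^2<\infty.$$

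Its reproducing kernel is $\exp(z^{\top}z')$, so the norm is orthogonally invariant. In particular, $\varphi$ and $\varphi(Z^{\top}\cdot)$ have the same norm.

For complex $z$, the Cauchy–Schwarz inequality gives $|\varphi(z)|\le e^{\|z\|^2/2}\|\varphi\|$. Thus $\varphi$ is entire, and convergence in $\mathcal F$ implies locally uniform convergence. Cauchy's estimate on a unit polydisc gives

$$|\partial^\alpha\varphi(z)|\le c\,\alpha!\,\|\varphi\|\qquad(\|z\|\le1).\tag{A.1}$$

Multiplication by one coordinate has norm $\sqrt j$ on polynomials of degree less than $j$. For such a polynomial $P$, and for $\|\nu\|\le1$ and $|\beta|\le1$, it follows that

$$\|(\nu^{\top}z+\beta)P\|\le2\sqrt j\,\|P\|.\tag{A.2}$$

**Lemma A.1.** *There is $c=c(d)$ such that the following hold with $K_r=\exp(cr^2)$, for all $r\ge2$ and all points in the unit ball.*

(i) *$J^r_z$ has norm at most $K_r$ and a right inverse of norm at most $K_r$. Moreover, $\|J^r_z-J^r_{z'}\|\le K_r\|z-z'\|$.*

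(ii) *If $J^{5r}_z\varphi=0$, then $\|J^r_{z'}\varphi\|\le K_r\|z-z'\|^{4r+1}\|\varphi\|$.*

(iii) *Let $y_1,y_2,y_3$ have mutual distances at least $\rho$, where $0<\rho\le1$. For each triple $t=(t_1,t_2,t_3)$ of $r$-jets there is a polynomial $P_t$, linear in $t$, such that $J^r_{y_i}P_t=t_i$ and $\|P_t\|\le K_r\rho^{-3r-2}\|t\|$.*

*Proof.* The bounds on $J^r_z$ in (i), and statement (ii), follow from (A.1) and Taylor's theorem. The factorials and the numbers of terms involved are at most $\exp(cr^2)$. The Taylor polynomial with a prescribed jet is a right inverse, and (A.2) bounds its norm.

For (iii), put

$$W_i(z)=\prod_{j\ne i}\left(\frac{(z-y_j)^{\top}(y_i-y_j)}{\|y_i-y_j\|^2}\right)^{r+1}.$$

Regard $t_i$ as a Taylor polynomial at $y_i$. Let $P_i$ be $W_i$ times the Taylor polynomial of degree $r$ of $t_i/W_i$ at $y_i$. Then $P_i$ has $r$-jet $t_i$ at $y_i$, has zero $r$-jet at the other two points, and has degree at most $3r+2$.

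In the variable $\zeta=(z-y_i)/\rho$, each affine factor of $W_i$ has the form $1+v^{\top}\zeta$ with $\|v\|\le1$. The coefficients of $P_i$ in $\zeta$ are therefore at most $K_r\|t\|$. Returning to the variable $z$ and using (A.2) gives the bound for $P_t=P_1+P_2+P_3$. ∎
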